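# Worst-Case Bias of Fully Grown Random Forests without Honesty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully grown tree that consults the training labels when placing its splits can be made arbitrarily biased at a test point chosen in advance. We ask at how many test points this can happen at once. Fix $d\ge2$ features with a density bounded away from zero and infinity, let each leaf hold one example, and suppose that each label is noisy with conditional probability at most $p$. We show that, for every splitting rule and every subsample size, the test points at which a tree is more likely than not to return a noisy label have volume at most $C\exp(-c\,p^{-1/(d-1)})$. For uniform features and independent noise, this power of $p$ is optimal. When $d=2$, the largest such volume is $2^{-(1+o(1))/(4p)}$, as first the subsample size grows and then $p\to0$. In the same setting and order of limits, the largest average rate at which noisy labels are returned is asymptotic to $(d-1)\,p\log\log(1/p)$. With uniform features and standard Gaussian noise, the largest bias that dishonesty can induce on a set of volume $u\to0$ is asymptotic to $\sqrt{2(d-1)\log\log(1/u)}$.

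## 1. Introduction

Much of the statistical theory of random forests (Breiman, 2001) rests on honesty: the label used for a prediction should not also have been used to place the splits. Wager (2014) motivated this requirement with a short argument. Let the labels be Bernoulli$(p)$ and independent of the features, and fix a test point $x$. Among $s$ training examples, on the order of $\log^{d-1}s$ are *potential nearest neighbors* (PNNs) of $x$, meaning that the box they span with $x$ contains no other example. For large $s$, one of these has label 1, and a dishonest tree can put it in the leaf of $x$. The forest then predicts nearly 1 where the truth is $p$. The same paper exhibits a CART forest that overestimates $p$ by a factor of 3.5 at a corner of the square, yet observes that such effects seem to do little harm in practice.

This argument works at every test point, but it builds a different tree for each of them. An actual tree must serve all test points with one partition. We therefore ask: *on how large a set can a dishonest forest be badly biased?*

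For small $p$, the answer is a set whose volume is exponentially small in $p^{-1/(d-1)}$, however large $s$ is. This holds in fixed dimension $d\ge2$, for feature densities bounded away from zero and infinity, and for every rule that grows axis-aligned trees to one example per leaf. The rule may know the distribution and the set it is attacking. Roughly speaking, a set of small volume $u$ is as hard to attack as a single point would be with only $1/u$ training examples. The boxes that an adversary would like to use as leaves do cover almost the whole cube, but few of them fit into the same tree.

We prove that the rate is sharp for uniform features, and determine the constant in the exponent when $d=2$. We also obtain a guarantee for classification. Under label noise of rate at most $p$, a subsampled forest of local, fully grown trees asymptotically agrees with the Bayes classifier outside a set of volume $C\exp(-c\,p^{-1/(d-1)})$, whether or not it is honest.

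### 1.1 Related Work

Existing bias bounds control label-dependent splitting by restricting the trees. One approach imposes honesty (Wager, 2014; Wager and Athey, 2018; Bladt and Lemvig, 2026). Another stops the trees early (Scornet, Biau and Vert, 2015, Theorem 1; Klusowski and Tian, 2024). Closest in spirit to our work, Wager and Walther (2015) bound the effect of an arbitrary choice of splits uniformly over test points, but they need balanced splits and leaves with many more than $\log n$ examples. For fully grown CART forests, Scornet et al. (2015, Theorem 2) prove consistency under a hypothesis, which they leave unverified, that the partition depends only weakly on individual labels.

For arbitrary fully grown trees, the only earlier bound we know of comes from counting PNNs (Lin and Jeon, 2006; Biau and Devroye, 2010). It limits the chance of returning a noisy label to $O(p\log^{d-1}s)$, which is vacuous for large $s$. Our bounds do not depend on $s$.

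On the negative side, Cattaneo, Klusowski and Tian (2022) study the poor pointwise behavior of CART, and Phelps, Lizotte and Woolford (2025) compute its finite-sample bias with rare labels in special cases. Chetverikov, Shaikh and Wilhelm (2026) prove that deep bootstrap forests with one covariate are inconsistent, and give an example of asymptotic bias. These papers exhibit failures of particular rules, whereas we bound the bias of all fully grown rules. Wyner et al. (2017) argued informally that interpolating forests confine the influence of noisy labels to small regions, and Arnould, Boyer and Scornet (2023) proved consistency of interpolating median forests, whose splits ignore the labels. In the terminology of Mallinar et al. (2022), our Theorem 4 shows that fully grown trees overfit rare label noise at worst in a tempered way.

Several ideas come from other fields. The gap between covering a square with random rectangles and tiling it with them is studied by Angel et al. (2014). Cells formed by removing one box from another are used in nearest neighbor search by Arya et al. (1998). The exponent $1/(d-1)$ also appears in the covering lemma of Córdoba and Fefferman (1975), although we do not use that lemma.

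## 2. The Bias of Dishonest Forests

Throughout, $d\ge2$ is fixed, and the examples $Z_i=(X_i,Y_i)$ are independent and identically distributed. The features have a density $f$ on $(0,1]^d$ with
$$\zeta^{-1}\le f\le\zeta, \tag{1}$$
so that $\zeta=1$ is the uniform case. We write $|A|$ for the volume of $A$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and $\zeta$ and may change from line to line.

A fully grown tree trained on $s$ examples predicts $T(x)=Y_{i^*(x)}$, where $i^*(x)$ indexes the only example in the leaf of $x$. Formal definitions are in Section 2.3. The forest $\mathrm{RF}_s(x)$ averages $T(x)$ over all ordered subsamples of $s$ out of $n$ examples and over any auxiliary randomness. It is a $U$-statistic, so by Hoeffding (1948),
$$\mathbb E\,\mathrm{RF}_s(x)=\mathbb E\,T(x),\qquad \operatorname{Var}\mathrm{RF}_s(x)\le \frac sn\operatorname{Var}T(x). \tag{2}$$
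Subsampling thus controls the variance without any help from honesty, and we concentrate on the mean.

### 2.1 Marked Examples

To treat different kinds of noise together, we give each example a *mark* $M_i=M(X_i,Y_i)\in\{0,1\}$, and assume that for some $p\in(0,1)$,
$$\mathbb P(M_i=1\mid X_i)\le p. \tag{3}$$
A marked example may be one with a rare label, a flipped label or an unusually large error. Our object of study is
$$q_T(x)=\mathbb P\big(M_{i^*(x)}=1\big).$$
If the partition ignores the labels, then $q_T\le p$ everywhere. If $Y_i$ is binary and $M_i=Y_i$, then $q_T(x)=\mathbb E\,\mathrm{RF}_s(x)$.

#### 2.1.1 A First Example

The following heuristic is made rigorous in Proposition 11. Take uniform features in $d=2$, and let $A$ be a central vertical strip of width $u$. A marked example at distance $z\gg u$ from the strip can be joined to it by a thin horizontal rectangle. If we thicken this rectangle until it meets other examples, its mean height is about $2/(sz)$. Counting both sides of the strip, the heights of all such rectangles sum to about
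$$2\int_u^{1/2}ps\,\frac{2}{sz}\,dz\approx 4p\log(1/u).$$
Horizontal cuts can separate these rectangles. If they overlap as independent sets would, marked leaves cover a fraction $1-u^{4p}$ of the strip. The sample size has dropped out, and the attack wins a majority only when $u$ is below roughly $2^{-1/(4p)}$. Theorem 2 shows that, to first order in the exponent, no other set and no other tree does better.

### 2.2 Main Results

Our first theorem is a finite-sample bound. It involves the quantity
$$\Lambda(K)=2^d\sum_{j=0}^{d-1}\frac{\log^jK}{j!},$$
which for large $K$ is asymptotic to the expected number of PNNs of an interior point among $K$ uniform examples.

**Theorem 1.** *Assume (1) and (3). For every $s\ge1$, every fully grown tree $T$, every set $A$ of volume $u>0$ and every $K\ge2/u$,*
$$\frac1u\int_Aq_T(x)\,dx\le 1-(1-p)^{\zeta^2\Lambda(K)}+C\,\frac{\log^{d+1}K}{\sqrt{uK}}. \tag{4}$$
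*In particular, for every $\theta\in(0,1)$,*
$$\frac1u\int_Aq_T(x)\,dx\le Cp\log^{d-1}\!\Big(\frac2{pu}\Big),\qquad \big|\{q_T>\theta\}\big|\le\frac2p\exp\Big\{-c\Big(\frac\theta p\Big)^{1/(d-1)}\Big\}. \tag{5}$$

To discuss sharpness, we use the *pure-noise model*, in which $X_i$ is uniform and $Y_i=M_i$ is Bernoulli$(p)$ independently of $X_i$. Let
$$V_s(p,\theta)=\sup_T\big|\{x:\mathbb E\,\mathrm{RF}_s(x)>\theta\}\big|,$$
where the supremum is over fully grown trees.

**Theorem 2.** *Fix $\theta\in(0,1)$, and set $\lambda_\theta=\log\{1/(1-\theta)\}$,*
$$c_-=\Big\{\frac{(d-1)!\,\lambda_\theta}{2^d}\Big\}^{1/(d-1)},\qquad c_+=(d-1)\Big\{\frac{\lambda_\theta}{2^d}\Big\}^{1/(d-1)}.$$
*In the pure-noise model, as $p\to0$,*
$$\exp\Big\{-\frac{c_++o(1)}{p^{1/(d-1)}}\Big\}\le\liminf_{s\to\infty}V_s(p,\theta)\le\sup_sV_s(p,\theta)\le\exp\Big\{-\frac{c_-+o(1)}{p^{1/(d-1)}}\Big\}.$$
*We always have $c_+\le e\,c_-$. When $d=2$ the constants agree, and both bounds equal $(1-\theta)^{(1+o(1))/(4p)}$.*

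When there is signal, we also need the leaves to shrink. We call such trees local (Definition 2).

**Corollary 3.** *Assume (1). Let $Y$ be binary with $\mu(x)=\mathbb E[Y\mid X=x]$, suppose that $\min\{\mu,1-\mu\}\le p$, and let $g=1\{\mu>1/2\}$. If $s\to\infty$, $s/n\to0$ and the trees are fully grown and local, then*
$$\limsup_{n\to\infty}\ \mathbb E\,\big|\{x:1\{\mathrm{RF}_s(x)>1/2\}\ne g(x)\}\big|\le C\exp\big(-c\,p^{-1/(d-1)}\big).$$
*In the pure-noise model with $p$ small, some local trees make the corresponding limit inferior at least $\exp(-C\,p^{-1/(d-1)})$.*

An adversary may prefer a small bias everywhere to a large bias on a small set. The next result measures how much can be gained in this way.

**Theorem 4.** *In the pure-noise model, let $m_s(p)=\sup_T\int\mathbb E\,\mathrm{RF}_s(x)\,dx$. As $p\to0$, both $\liminf_{s\to\infty}m_s(p)$ and $\sup_sm_s(p)$ equal*
$$(1+o(1))\,(d-1)\,p\log\log(1/p).$$

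In this model, $m_s(p)$ is also the largest expected volume that a single tree can misclassify. Comparing with Corollary 3, we see that averaging over subsamples reduces the worst-case error from roughly $p$ to $\exp(-c\,p^{-1/(d-1)})$.

Finally, we consider regression. The bias $\mathbb E\,T(x)-\mu(x)$ is the sum of the usual smoothing bias $\mathbb E\,\mu(X_{i^*(x)})-\mu(x)$ and the mean of the selected error. The second term vanishes if the partition ignores the labels.

**Theorem 5.** *Let $X_i$ be uniform and $Y_i=\mu(X_i)+\varepsilon_i$, with $\mu$ bounded and $\varepsilon_i$ standard Gaussian and independent of $X_i$. Let*
$$b_s(u)=\sup_T\,\sup_{|A|=u}\frac1u\int_A\mathbb E\,\varepsilon_{i^*(x)}\,dx .$$
*As $u\to0$, both $\liminf_{s\to\infty}b_s(u)$ and $\sup_sb_s(u)$ equal $(1+o(1))\sqrt{2(d-1)\log\log(1/u)}$.*

**Remark: What is not claimed.** For $d\ge3$, we do not determine the constant in Theorem 2. The trees that attain our lower bounds are adversarial. We do not claim that CART attains these bounds, or that trees with the balanced, randomized splits of Wager (2014) do.

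### 2.3 Growing Trees

A *box* is a product of intervals $(a_j,b_j]$, and may be empty. A *tree partition* is obtained from $(0,1]^d$ by repeatedly cutting a box into $\{x_j\le t\}$ and $\{x_j>t\}$. Its final boxes are the leaves.

**Definition 1.** A tree partition is *fully grown* if each leaf contains exactly one of $X_1,\dots,X_s$. A *fully grown tree* is any measurable rule that produces such a partition from $Z_1,\dots,Z_s$ and independent auxiliary randomness.

**Definition 2.** A sequence of trees is *local* if $X_{i^*(x)}-x\to0$ in probability as $s\to\infty$, where $x$ is uniform on the cube and independent of the tree.

Definition 1 covers fully grown CART trees with any feature sampling and any tie-breaking rule. It also covers trees that stop at nodes with identical labels, since these can be grown further without changing any prediction.

The upper bounds on expected predictions extend to bootstrap forests whose leaves each hold one distinct example. Indeed, given the bootstrap multiplicities, the distinct examples form an independent sample, and the multiplicities act as auxiliary randomness. Corollary 3 does require subsampling, because it uses (2).

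## 3. Theoretical Development

The tree is chosen after the labels are seen, so we need a bound that holds for all trees at once. There are exponentially many in $s$, and a direct union bound is too crude. We instead cut each tree at the level where its cells have volume about $K/s$. The upper part then has only $\exp\{O(sK^{-1}\log K)\}$ essentially different forms, which is few enough for a union bound when $K$ is somewhat larger than $1/u$. Below this level, we concede to the adversary the best PNN at every test point. This costs $\Lambda(K)$ in place of $\Lambda(s)$. All proofs are in the appendix.

### 3.1 Counting Trees

We describe a tree partition through the volumes of its leaves, rather than the positions of its cuts. This avoids paying $\log s$ for each cut.

**Lemma 6.** *Fix $s,m\ge1$. To each tree partition with at most $m$ cuts, one can associate a set $W$ with $|W|\le m/s$ such that $R\setminus W$ is a box for every leaf $R$. Moreover, the* record *of the partition, consisting of its binary tree, the set $W$ and the list of boxes $R\setminus W$, takes at most $\exp\{Cm\log(2+s/m)\}$ values.*

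It follows that a small fraction of the examples can never control much of the cube.

**Lemma 7.** *Assume (1), and let $1\le k\le s$ and $t\ge0$. With probability at least $1-e^{-t}$, any $k$ leaves of any fully grown partition have total volume at most $C\{k\log(2s/k)+t\}/s$.*

### 3.2 Shells and Potential Nearest Neighbors

An unbalanced tree may shave many thin pieces from different sides of a cell, so it cannot always be coarsened into boxes of comparable volume. We therefore use *shells*, which are sets $B\setminus B'$ with boxes $B'\subseteq B$. A box is a shell with $B'=\emptyset$.

**Lemma 8.** *Let $2\le K<s$. There is a deterministic family $\mathcal F$ of pairs $(\Pi,W)$, with $\log\#\mathcal F\le C(s/K)\log K$, in which $\Pi$ partitions the cube into shells of volume at most $K/s$ and $|W|\le C/K$. For every tree partition, some pair in $\mathcal F$ has the following property: each leaf $R$ with $|R|\le K/s$ contains a box $R'\supseteq R\setminus W$ that lies in a single shell of $\Pi$.*

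A shell can reach much farther than a box of the same volume, but it obeys the same bound on the number of PNNs. Write $[x,y]$ for the closed box spanned by $x$ and $y$.

**Lemma 9.** *Let $S$ be a shell with $|S|\le K/s$, and let $x\in S$. For every measurable $\phi\ge0$,*
$$s\int 1\{[x,y]\subseteq S\}\,\phi\big(s\,|[x,y]|\big)\,dy\le2^d\int_0^K\phi(t)\,\frac{\log^{d-1}(K/t)}{(d-1)!}\,dt .$$

Call a box *marked* if it contains exactly one training example and that example is marked. For $a\ge0$, define
$$\pi_a(K)=\sup_{S,\,x}\ \mathbb P\big(x\text{ lies in a marked box }R\subseteq S\text{ with }|R|\ge a/s\big),$$
where the supremum is over deterministic shells $S$ with $|S|\le K/s$ and points $x\in S$. The main step of our argument reduces all trees to this quantity, which involves no tree.

**Proposition 10.** *Under the conditions of Theorem 1, for every $a\ge0$,*
$$\frac1u\int_Aq_T(x)\,dx\le\pi_a(K)+\frac{ap}u+C\,\frac{\log^{d+1}K}{\sqrt{uK}} .$$

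### 3.3 Attacking a Tube

For the lower bounds, we extend the strip of Section 2.1.1 to $d$ dimensions. For $0<\eta<1$, let $A_\eta$ be the product of $(0,1]$, in the last coordinate, with the central cube of side $\eta$ in the first $d-1$ coordinates. Thus $|A_\eta|=\eta^{d-1}$. Set
$$\ell=\log\frac{1+\eta}{2\eta},\qquad\Gamma=2^d\ell^{\,d-1}.$$

**Proposition 11.** *Let the features be uniform, and let the marks be Bernoulli$(p)$ and independent of them. There are fully grown trees $T=T_{s,\eta}$ such that, as $p\to0$ with $p\,\Gamma\to\lambda\in(0,\infty)$,*
$$\liminf_{s\to\infty}\frac1{|A_\eta|}\int_{A_\eta}q_T(x)\,dx\ge1-e^{-\lambda}-o(1).$$
*The same holds for a local sequence of trees, with $A_\eta$ replaced by sets of the same volume.*

## 4. Conclusion

A dishonest tree can choose its answer at one test point, but having to use a single partition limits how often it can do so. In fixed dimension, with a feature density bounded above and below, this constraint alone bounds the bias of fully grown forests at most test points, uniformly in the subsample size. This offers one explanation of why visible artifacts in CART forests can coexist with good overall performance.

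Two questions remain open here. The first is the constant in Theorem 2 for $d\ge3$; we suspect that tubes are optimal, so that $c_+$ is correct. The second is the dependence on $d$, which our constants do not track.

## Appendix: Proofs

We write $N(D)$ for the number of training examples in $D$.

### A.1 Proof of Lemma 6

Working down from the root, we assign to each node an inner box whose volume is a multiple of $1/s$. The inner box of the root is the cube. Suppose that a node is cut at $x_j=t$. Divide its inner box, perpendicular to axis $j$, into slices of volume $1/s$. The slices lying in $\{x_j\le t\}$ form the inner box of the left child, and those lying in $\{x_j>t\}$ form that of the right child. At most one slice remains, and we add it to $W$. Hence $|W|\le m/s$. The cube is the disjoint union of $W$ and the inner boxes of the leaves, so the inner box of a leaf $R$ is $R\setminus W$.

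The record is determined by the binary tree, the direction of each cut, whether each cut discarded a slice, and the integers $s|R\setminus W|$. Indeed, these data give the volumes of all inner boxes by summing upward, and the volumes give the boxes themselves by slicing downward. The number of records is therefore at most
$$(m+1)(8d)^m\binom{s+m+1}{m+1}\le\exp\{Cm\log(2+s/m)\}.\qquad\square$$

### A.2 Proof of Lemma 7

Any $k$ leaves of a tree partition are also leaves of a tree partition with at most $m=(2d+1)k$ cuts. To see this, keep the $k-1$ cuts that have chosen leaves on both sides, and then carve out each chosen leaf with $2d$ further cuts.

Apply Lemma 6 to this smaller partition, and let $D$ be the union of the chosen leaves with $W$ removed. Then $N(D)\le k$, and the chosen leaves have total volume at most $|D|+m/s$. Moreover, $D$ belongs to a deterministic class $\mathcal D$ with $\log\#\mathcal D\le Ck\log(2s/k)$.

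For fixed $D$, we have $\mathbb E\,e^{-N(D)}\le e^{-s|D|/(2\zeta)}$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
$$s|D|/(2\zeta)\le N(D)+\log\#\mathcal D+t\quad\text{for all }D\in\mathcal D.$$
The claim follows. $\square$

### A.3 Proof of Lemma 8

Let $v=K/s<1$. First refine the leaves of volume greater than $v$ until none remains. Call a node *heavy* if its volume exceeds $v$, and *light* otherwise. Call a heavy node *special* if it has zero or two heavy children. The special nodes with no heavy child are disjoint, so there are fewer than $1/v$ of them, and there are still fewer with two heavy children. The other heavy nodes each have one light child. They form at most $2/v$ maximal paths, since each such path ends just above a special node.

Along each path, collect the light children greedily into consecutive groups of total volume at most $v$. Two successive groups have total volume greater than $v$, so there are at most $4/v$ groups overall. The union of a group is a shell $B\setminus B'$, where $B$ is the parent of its first member and $B'$ is the heavy sibling of its last member. Let $\Pi$ consist of these shells and the light children of special nodes. Every leaf lies in one element of $\Pi$.

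If $B'=\prod_j(a_j',b_j']$, the *slabs* of $B\setminus B'$ are the $2d$ boxes $B\cap\{x_j\le a_j'\}$ and $B\cap\{x_j>b_j'\}$. A shell that is given as a box is its own only slab. Two disjoint nonempty boxes have disjoint projections on some axis, so every box contained in a shell lies in one of its slabs.

We now build an auxiliary tree partition. Keep the cuts at special nodes. Replace each group by $3^d-1$ cuts, made in a fixed order, that divide $B$ into the $3^d$ possibly empty boxes determined by the faces of $B'$, and continue inside $B'$. This partition has at most $Cs/K$ cuts, and every slab is a union of its leaves.

Apply Lemma 6 to the auxiliary partition, and add to the record one bit per cut, indicating whether a group starts there. The extended record identifies the leaves that make up each slab. It takes at most $\exp\{C(s/K)\log K\}$ values, and $|W|\le C/K$. For each value that occurs, choose one partition producing it, and put the associated pair $(\Pi,W)$ in $\mathcal F$.

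Finally, take any tree partition, and let $(\Pi^*,W)\in\mathcal F$ have the same extended record. A leaf $R$ with $|R|\le v$ lies in some slab $D$ of its own shell partition. The corresponding slab $D^*$ of $\Pi^*$ satisfies $D^*\setminus W=D\setminus W$. The box $R'=R\cap D^*$ has the required properties. $\square$

### A.4 Proof of Lemma 9

A product of $d$ independent uniform variables has density $\log^{d-1}(1/t)/(d-1)!$ on $(0,1)$. Hence, if $s\prod_jc_j\le K$,
$$s\int_{\prod_j[0,c_j]}\phi\Big(s\prod_jz_j\Big)\,dz\le\int_0^K\phi(t)\,\frac{\log^{d-1}(K/t)}{(d-1)!}\,dt. \tag{6}$$
Write $S=B\setminus B'$, let $c_j$ be the side lengths of $B$, and change variables to $z_j=|y_j-x_j|$. If $|B|\le K/s$, each $z$ arises from at most $2^d$ points $y$, and (6) finishes the proof.

Otherwise, set $w=K/(s|B|)<1$. Let $J$ be the nonempty set of coordinates $j$ for which $x_j$ lies outside the $j$th side of $B'$. Every slab has volume at most $K/s$. Thus, for $j\in J$, the point $x$ lies in a slab of thickness at most $wc_j$ along a face of $B$.

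Let $k(z)=\#\{j\in J:z_j\le wc_j\}$. If $[x,y]\subseteq S$, then $x$ and $y$ share a slab, and so $k(z)\ge1$. If $j\in J$ and $z_j>wc_j$, only one sign of $y_j-x_j$ keeps $y$ in $B$. The number of admissible points $y$ with a given $z$ is therefore at most
$$2^{d-\#J+k(z)}\,1\{k(z)\ge1\}\le2^d\,\frac{k(z)}{\#J}=\frac{2^d}{\#J}\sum_{j\in J}1\{z_j\le wc_j\},$$
because $2^k/k$ is nondecreasing on the positive integers. Each term of the sum restricts $z$ to a box of volume $w|B|=K/s$, to which (6) applies. $\square$

### A.5 Proof of Proposition 10

Let $\nu$ be the uniform distribution on $A$, and set $\kappa=1/u$. We must bound the expected $\nu$-mass of the marked leaves. If $K\ge s$, the cube is itself an admissible shell. The marked leaves of volume less than $a/s$ have expected total volume at most $ap$, so the claim follows. By enlarging $C$, we may also dispose of $K$ smaller than any constant. We therefore assume that $K<s$ and that $K$ is large.

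*Step 1: Large leaves.* Apply Lemma 7 with $k=\lceil s/K\rceil$ and $t=\log K$. For a suitable $\tau=C\log K\in[1,K]$, with probability at least $1-1/K$, any $k$ leaves have total volume at most $k\tau/s$. On this event, fewer than $k$ leaves have volume greater than $\tau/s$, and their total volume is at most $2\tau/K$. The expected $\nu$-mass of such leaves is thus at most $(1+2\kappa\tau)/K$.

*Step 2: Small leaves.* For a shell partition $\Pi$, let $F_\Pi$ be the $\nu$-mass of the union of all marked boxes that lie in a single shell of $\Pi$ and have volume in $[a/s,\tau/s]$. Let $(\Pi,W)\in\mathcal F$ be the pair that Lemma 8 assigns to our tree.

Suppose that $x$ lies in a marked leaf $R$ with $|R|\le\tau/s$. Then either $x\in W$, or the example of $R$ lies in $W$, or $R'$ is a marked box containing $x$. Splitting the last case according to whether $|R'|<a/s$, we find that these leaves have $\nu$-mass at most
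$$\kappa|W|+\frac{\kappa\tau}sN(W)+\frac{\kappa a}s\sum_{i=1}^sM_i+F_\Pi. \tag{7}$$
The first term is at most $C\kappa/K$, and the third has mean at most $\kappa ap$. For fixed $W$, we have $\mathbb E\,e^{N(W)}\le e^{2\zeta s|W|}$. Hence $\mathbb E\max_{\mathcal F}N(W)\le C(s/K)\log K$, and the second term has mean at most $C\kappa\tau K^{-1}\log K$.

*Step 3: Concentration.* Fix $\Pi$. By definition, $\mathbb EF_\Pi\le\pi_a(K)$. Let $H(y)$ be the set of $x$ such that $[x,y]$ lies in one shell of $\Pi$ and has volume at most $\tau/s$. By Lemma 9,
$$|H(y)|\le h/s,\qquad\text{where }h=\tau\Lambda(K)\le C\log^dK.$$
Put $\psi(y)=\nu(H(y))$. Since $x\in H(y)$ if and only if $y\in H(x)$,
$$\psi\le\frac{\kappa h}s,\qquad\mathbb E\,\psi(X_i)\le\zeta\int|H(x)|\,d\nu(x)\le\frac{\zeta h}s .$$
Let $F_\Pi^{(i)}$ be computed with the $i$th example deleted. Any box whose status changes contains $X_i$, and hence lies in $H(X_i)$. Therefore $|F_\Pi-F_\Pi^{(i)}|\le\psi(X_i)$.

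Because $F_\Pi^{(i)}$ does not depend on $Z_i$, the $i$th increment of the Doob martingale of $F_\Pi$ equals $\Delta_i-\mathbb E[\Delta_i\mid Z_1,\dots,Z_{i-1}]$, where
$$\Delta_i=\mathbb E\big[F_\Pi-F_\Pi^{(i)}\mid Z_1,\dots,Z_i\big],\qquad|\Delta_i|\le\psi(X_i).$$
This increment is bounded by $2\kappa h/s$ and has conditional variance at most $\zeta\kappa h^2/s^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, as in the usual martingale Bernstein bound (Freedman, 1975), we get
$$\mathbb E\,e^{\gamma(F_\Pi-\mathbb EF_\Pi)}\le e^{\gamma^2\zeta\kappa h^2/s}\qquad\text{for }0<\gamma\le\frac s{2\kappa h}.$$
The choice $\gamma=s/(2h\sqrt{\kappa K})$ is allowed because $K\ge\kappa$. It gives
$$\mathbb E\max_{\mathcal F}\,(F_\Pi-\mathbb EF_\Pi)\le\frac{\log\#\mathcal F}\gamma+\frac{\gamma\zeta\kappa h^2}s\le C\sqrt{\kappa/K}\,\log^{d+1}K.$$
Since $\kappa/K\le1/2$, this last bound also dominates the error terms from Steps 1 and 2. $\square$

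### A.6 Proof of Theorem 1

Fix a shell $S$ with $|S|\le K/s$ and a point $x\in S$. Let $\mathcal N$ count the PNNs $X_i$ of $x$ with $[x,X_i]\subseteq S$. Apply Lemma 9 to $\phi(t)=\{1-t/(\zeta s)\}^{s-1}1\{t\le\zeta s\}$. This function is at most 1 and has integral $\zeta$. As $\log_+^{d-1}(K/t)$ is nonincreasing,
$$\mathbb E\,\mathcal N\le\zeta\,2^d\int_0^\zeta\frac{\log_+^{d-1}(K/t)}{(d-1)!}\,dt\le\zeta^2\,2^d\int_0^1\frac{\log^{d-1}(K/t)}{(d-1)!}\,dt=\zeta^2\Lambda(K).$$
If $x$ lies in a marked box inside $S$, then one of these $\mathcal N$ examples is marked. The marks are independent given the features, so (3) and Jensen's inequality yield
$$\pi_0(K)\le1-(1-p)^{\zeta^2\Lambda(K)}.$$
Proposition 10 with $a=0$ now gives (4).

For the first bound in (5), take $K=\{2/(pu)\}^4$. The error term in (4) is then at most $Cp$, and the main term is at most $p\zeta^2\Lambda(K)$. For the second bound, apply the first to $A=\{q_T>\theta\}$ and solve for $u$. $\square$

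### A.7 Proof of Proposition 11

We use the following observation, here and in Section A.10. Suppose that some leaves of a tree partition are marked boxes. Cut the other leaves until each holds at most one example. Then delete every cut that has no example on one side, extending the cuts on the other side to fill the space. The result is fully grown, and each of the marked boxes is contained in a marked leaf. Since almost surely no two examples share a coordinate, we may ignore whether boxes contain their boundaries.

*Step 1: Candidate leaves.* Write points as $(z,t)$, with $z\in[-\frac12,\frac12]^{d-1}$ after centering. Then $A_\eta=Q\times(0,1]$, where $Q=[-\frac\eta2,\frac\eta2]^{d-1}$. Call $z$ *eligible* if $|z_j|>\eta/2$ for all $j$; all integrals over $z$ below run over eligible values. The smallest box $D(z)$ containing $Q$ and $z$ has volume $\alpha(z)=\prod_j(|z_j|+\eta/2)$, and
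$$\int\frac{dz}{\alpha(z)}=(2\ell)^{d-1}=\frac\Gamma2.$$
Draw $z$ and $z'$ independently from the density $2/(\Gamma\alpha)$, and put $r=\exp\{-|\log\alpha(z)-\log\alpha(z')|\}$. Each $\log(|z_j|+\eta/2)$ is uniform on an interval of length $\ell$. The difference of logarithms therefore has density at most $1/\ell$, and so
$$\mathbb E\,r\le2/\ell,\qquad\mathbb E\sqrt r\le4/\ell. \tag{8}$$
For each example $X_i=(z_i,t_i)$ with $z_i$ eligible, let $I_i\subseteq(0,1)$ be the largest open interval containing $t_i$ for which $D(z_i)\times I_i$ contains no other example.

*Step 2: Coverage.* Fix $t\in(0,1)$, and let $N_t=\#\{i:t\in I_i\}$. An example at $(z,t_1)$ is counted when the box $B=D(z)\times[t,t_1]$ holds no other example. Thus
$$\mathbb EN_t=s\iint\big(1-\alpha(z)|t_1-t|\big)^{s-1}\,dt_1\,dz\longrightarrow\Gamma\qquad\text{as }s\to\infty.$$
Two such boxes, $B$ at $(z,t_1)$ and $B'$ at $(z',t_2)$, satisfy
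$$|B\cap B'|\le\min\{\alpha(z),\alpha(z')\}\sqrt{|t_1-t|\,|t_2-t|}\le\tfrac12\sqrt r\,(|B|+|B'|).$$
The chance that both avoid the other $s-2$ examples is at most $\exp\{-(s-2)(1-\sqrt r/2)(|B|+|B'|)\}$. Integrating and using (8),
$$\limsup_{s\to\infty}\mathbb E\,N_t(N_t-1)\le\Gamma^2\,\mathbb E\,(1-\sqrt r/2)^{-2}\le\Gamma^2\big(1+3\,\mathbb E\sqrt r\big)\le\Gamma^2(1+12/\ell).$$
Hence $\limsup_s\operatorname{Var}(N_t/\Gamma)\le1/\Gamma+12/\ell$, which tends to zero in the regime considered.

The union of the intervals of marked examples has expected length $\int_0^1\{1-\mathbb E(1-p)^{N_t}\}\,dt$. By Chebyshev's inequality and Fatou's lemma, its limit inferior as $s\to\infty$ is at least $1-e^{-\lambda}-o(1)$.

*Step 3: Removing conflicts.* Discard a marked interval $I_i$ if it contains $t_j$ for another marked, eligible example with $\alpha(z_j)\le\alpha(z_i)$. Let $\tilde I_i\supseteq I_i$ be the interval computed without example $j$. The pairs $(t',t'')$ for which $\{t_i,t',t''\}$ has range at most $v$ form a set of area $3v^2$. Therefore, given $X_i$,
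$$\mathbb E|\tilde I_i|^2\le\int_0^{1/\alpha(z_i)}6v\,\{1-\alpha(z_i)v\}^{s-2}\,dv=\frac6{s(s-1)\,\alpha(z_i)^2}.$$
Integrating over $t_j\in\tilde I_i$ and summing over pairs, we find that the expected discarded length is at most
$$6p^2\iint_{\alpha(z')\le\alpha(z)}\frac{dz\,dz'}{\alpha(z)^2}\le6p^2\,\frac{\Gamma^2}4\,\mathbb E\,r\le\frac{3(p\Gamma)^2}\ell\longrightarrow0.$$

*Step 4: Building the tree.* No two remaining marked intervals satisfy both $t_j\in I_i$ and $t_i\in I_j$. Without changing their union, delete intervals until none is contained in another. Index the rest as $I_i=(l_i,r_i)$, with both endpoints increasing in $i$. The $t_i$ are then increasing too, since $t_{i+1}<t_i$ would put both points in both intervals.

Cut the cube in the last coordinate between each $t_i$ and $t_{i+1}$. Place the cut inside $I_i\cap I_{i+1}$ if these intervals overlap, and in $[r_i,l_{i+1}]$ otherwise. In the layer containing $t_i$, the union of the intervals coincides with $I_i$. Within that layer, carve out $D(z_i)\times I_i$, which is a marked box. These boxes cover $Q\times\bigcup_iI_i$, which proves the first claim.

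For the second claim, first cut the cube into $\lceil\log s\rceil^d$ congruent subcubes, and run a rescaled copy of the construction in each. Given the counts, the examples in each subcube are uniform, and the smallest count tends to infinity in probability. The resulting trees are local, and the bound holds on the union of the rescaled tubes. $\square$

### A.8 Proof of Theorem 2

Fix $\delta\in(0,1)$. For the upper bound, define $u$ by
$$p\,2^d\log^{d-1}(1/u)/(d-1)!=(1-\delta)\lambda_\theta,$$
and take $K=u^{-1}\log^{2d+4}(1/u)$. As $p\to0$, the right side of (4) tends to $1-e^{-(1-\delta)\lambda_\theta}<\theta$, and it does not depend on $s$ or $T$. For small $p$, the set $\{q_T>\theta\}$ therefore has no subset of volume $u$.

For the lower bound, choose $\eta$ so that $p\Gamma=(1+\delta)\lambda_\theta$. By Proposition 11, for small $p$ and large $s$, the average of $q_T$ over $A_\eta$ is at least $\theta+\beta$, where $\beta>0$ depends only on $\delta$ and $\theta$. Since $q_T\le1$, we get $|\{q_T>\theta\}|\ge\beta\eta^{d-1}$. Here
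$$\log(1/\eta)\sim\ell=\{(1+\delta)\lambda_\theta/(2^dp)\}^{1/(d-1)}.$$
Letting $\delta\to0$ gives both bounds. Finally, $c_+\le e\,c_-$ because $k!\ge(k/e)^k$. $\square$

### A.9 Proof of Corollary 3

Use the marks $M_i=1\{Y_i\ne g(X_i)\}$, which satisfy (3). Put $e_s(x)=\mathbb P\{g(X_{i^*(x)})\ne g(x)\}$, so that
$$|\mathbb E\,\mathrm{RF}_s(x)-g(x)|\le q_T(x)+e_s(x).$$
We first show that $\int e_s\to0$. For small $\delta>0$, Lusin's theorem gives a compact set $G$ with $|G^c|\le\delta$ on which $g$ is uniformly continuous. With probability tending to one, at most $\lceil2\zeta\delta s\rceil$ examples lie outside $G$. By Lemma 7, with probability tending to one their leaves have total volume at most $C\delta\log(1/\delta)$. Locality then gives $\limsup\int e_s\le\delta+C\delta\log(1/\delta)$, and $\delta$ is arbitrary.

At points with $q_T\le1/4$ and $e_s\le1/8$, the forest disagrees with $g$ with probability at most $16s/n$, by (2) and Chebyshev's inequality. The set $\{e_s>1/8\}$ has vanishing volume. By (5), the set $\{q_T>1/4\}$ has volume at most $C\exp(-c\,p^{-1/(d-1)})$. This proves the upper bound.

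For the lower bound, repeat the second half of Section A.8 with $\theta=3/4$ and the local trees of Proposition 11, and apply (2) again. $\square$

### A.10 Proof of Theorem 4

*Upper bound.* Fix $\delta\in(0,1/2)$. We claim that, for $a\ge1$ and $K\ge2$,
$$\pi_a(K)\le C_\delta\,p\,a\,e^{-(1-\delta)a}\log^{d-1}K, \tag{9}$$
where $C_\delta$ depends only on $\delta$ and $d$. The proof approximates boxes on a grid, in the manner of Wager and Walther (2015).

Let $R\ni x$ be a marked box in $S$ with $|R|\ge a/s$. It lies in one of at most $2d$ slabs $B$, and $|B|\le K/s$. Let $c_j$ be the side lengths of $B$. Choose integers $k_j\ge1$ so that the $j$th side of $R$ has length in $(2^{-k_j}c_j,2^{1-k_j}c_j]$. Put $w_k=s|B|\,2^{-\sum_jk_j}$. Then $w_k<s|R|\le2^dw_k$, and so $\sum_jk_j\le d+\log_2K$.

The box $R$ lies in a box $R_k^+$ that is centered at $x$, is determined by $k$, and has volume $4^dw_k/s$. Round $R$ inward to a fixed grid with spacings $2^{-k_j}c_j/\lceil2d/\delta\rceil$. This gives a box $R^-\subseteq R$ with $s|R^-|\ge(1-\delta)\max\{a,w_k\}$, and there are at most $C_\delta$ possibilities for $R^-$ given $k$.

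For each possibility, the probability that some marked example lies in $R_k^+$ while no other example lies in $R^-$ is at most
$$Cp\,w_k\,e^{-(1-\delta)\max\{a,w_k\}}.$$
Each value of $\sum_jk_j$ arises from at most $C\log^{d-1}K$ vectors $k$, and the corresponding values of $w_k$ form a geometric progression. Summing gives (9).

Now apply Proposition 10 with $u=1$, $K=p^{-4}$ and $a=(d-1)(1-2\delta)^{-1}\log\log K$. Both (9) and the error term are $o(p)$, uniformly in $s$. Thus $\sup_sm_s(p)\le ap+o(p)$, and we let $\delta\to0$.

*Lower bound.* Fix $\delta\in(0,1)$, let $p$ be small, and set $a=(1-\delta)(d-1)\log\log(1/p)$. Cut the cube along one axis into $m=\lceil s\sqrt p\rceil$ equal layers. Condition on $X_1$ and on $M_1=1$. With probability at least $1-\sqrt p$, no other marked example lies in the same layer.

The layer contains a box $B$ with a vertex at $X_1$ and $|B|\ge2^{-d}/m$. For large $s$, the number $v=a/(s|B|)$ is at most $2^{d+1}a\sqrt p$. Let
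$$G=a^2,\qquad L=\Big\lfloor\frac{\log(1/p)}{3(d-1)\log G}\Big\rfloor.$$
For $k\in\{0,\dots,L-1\}^{d-1}$, let $R_k$ be the box with a vertex at $X_1$ obtained by scaling the sides of $B$ by
$$G^{-k_1},\ \dots,\ G^{-k_{d-1}},\ vG^{\sum_jk_j}.$$
The last factor is at most $vp^{-1/3}\le1$, so $R_k\subseteq B$. Each $R_k$ has volume $a/s$, and any two of them overlap in volume at most $a/(Gs)=1/(as)$.

Let $\xi$ count the $R_k$ that contain no example other than $X_1$. As $s\to\infty$, uniformly in $X_1$,
$$\mathbb E\,\xi\to L^{d-1}e^{-a},\qquad\limsup\mathbb E\,\xi(\xi-1)\le L^{2(d-1)}e^{-2a+1/a}.$$
By the Cauchy–Schwarz inequality,
$$\liminf_{s\to\infty}\mathbb P(\xi>0)\ge\big(L^{1-d}e^a+e^{1/a}\big)^{-1},$$
which tends to 1 as $p\to0$.

In each layer that holds exactly one marked example, carve out such a box if one exists, and complete the tree as in Section A.7. The marked leaves have expected volume at least $(1-o(1))\,sp\cdot a/s$. Letting $\delta\to0$ finishes the proof. $\square$

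### A.11 Proof of Theorem 5

Let $x$ be uniform on $A$, and write $\varepsilon^*=\varepsilon_{i^*(x)}$. Set $L=\log(1/u)$ and $t_0=\sqrt{2(d-1)\log L}$, and let $\bar\Phi$ denote the Gaussian tail function.

Apply (5) with the marks $1\{\varepsilon_i>t\}$, and again with the marks $1\{-\varepsilon_i>t\}$. Since $\bar\Phi(t)\le e^{-t^2/2}$ and $\log\{1/\bar\Phi(t)\}\le Ct^2$ for $t\ge1$,
$$\mathbb P(|\varepsilon^*|>t)\le Ce^{-t^2/2}(L+t^2)^{d-1}.$$
Integrating over $t>t_0$ gives
$$\mathbb E\,(|\varepsilon^*|-t_0)_+\le C \tag{10}$$
for small $u$, uniformly in $s$, $T$ and $A$. In particular, $\sup_sb_s(u)\le t_0+C$.

For the lower bound, fix $\lambda>1$. Take $\eta=u^{1/(d-1)}$ and $p=\lambda/\Gamma$, and define $t_1$ by $\bar\Phi(t_1)=p$. Then $t_1\sim t_0$ as $u\to0$. Apply Proposition 11 with the marks $1\{\varepsilon_i>t_1\}$. For small $u$ and large $s$, it gives a tree with $\mathbb P(\varepsilon^*>t_1)\ge1-2e^{-\lambda}$ when $A=A_\eta$. Together with (10), this yields
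$$\mathbb E\,\varepsilon^*\ge(1-2e^{-\lambda})\,t_1-2e^{-\lambda}t_0-C.$$
Divide by $t_0$, and let $s\to\infty$, then $u\to0$, and then $\lambda\to\infty$. $\square$
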